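\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\DeclareMathOperator{\var}{var}

\title{Validating Permutation Tests for Fairness by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit of a classifier often compares the area under the ROC curve (AUC) across two groups and judges the gap by a permutation test. DiCiccio, Vasudevan, Basu, Kenthapadi and Agarwal showed that the permuted gap has the limit it would have if both groups were drawn from their mixture, so that Studentizing gives a valid test. We give a short proof. Replace the pooled scores, rank by rank within each label, with a fresh sample from the mixture, and apply the same permutation to both datasets. One variance inequality shows that the two statistics are close. The permutation limit then follows from the ordinary central limit theorem, with no permutational limit theorem, contiguity argument or delta method. The proof allows ties and strengthens convergence in probability to almost sure convergence.
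\end{abstract}

\section{Introduction}

Two groups of users can be served equally well by a model even though their data have different distributions. Their observations are then not exchangeable, and the usual justification of a permutation test does not apply. DiCiccio et al.\ \cite{source} proved that a test of equal AUC remains asymptotically valid when its statistic is Studentized. Their main theorem answers two questions:
\begin{itemize}
\item What is the limit of the difference of AUCs under repeated sampling?
\item What is its limit when the data are held fixed and group memberships are permuted?
\end{itemize}
The first is a classical calculation with independent variables. The difficulty lies in the second, which \cite{source} settles through a multivariate extension of the permutation theory of $U$-statistics in \cite{chung2016}.

We deduce the second answer from the first. The AUC is the average of a zero--one matrix that records which positive examples outscore which negative examples. If two datasets have similar empirical distributions, then after sorting their matrices agree in most entries. The averages over a common random submatrix therefore fluctuate almost identically. Taking the second dataset to be a fresh i.i.d.\ sample finishes the proof, because permuting such a sample does not change its law.

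Section~\ref{sec:prelim} fixes notation and shows the idea on binary data. Section~\ref{sec:main} states the main theorem and the other two theorems of \cite{source}, with the same numbering. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix, where Section~\ref{app:main} contains the whole proof of the main theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Background}

An observation consists of features and a label $y=\pm1$. For $g\in\{A,B\}$, group $g$ consists of the first $n_g$ terms of an i.i.d.\ sequence with law $P_g$, and the two sequences are independent. We let $n=n_A+n_B\to\infty$ with $n_g/n\to p_g\in(0,1)$, and write
\[
\bar P=p_AP_A+p_BP_B .
\]

For a statistic $W$, let $W^\pi$ be its value after a uniformly random permutation $\pi$ of the $n$ observations. Its sampling and permutation distributions are
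\[
R_n^W(t)=\Pr(W\le t),\qquad \hat R_n^W(t)=\Pr(W^\pi\le t\mid\text{data}).
\]
A statistic with a zero denominator is set to $0$. This event has vanishing probability in every setting below.

We use the law of large numbers and the central limit theorem for bounded i.i.d.\ variables, Slutsky's theorem, and two standard facts about the supremum norm $\|\cdot\|$. The empirical distribution function of an i.i.d.\ sample converges in this norm almost surely (Glivenko--Cantelli). Weak convergence, written $\Rightarrow$, to a continuous distribution function implies convergence in this norm (P\'olya).

We need just one fact about sampling without replacement. For numbers $u_1,\dots,u_M$, let $u(I)$ be their average over $i\in I$, and let a bar denote the average over all indices. If $I$ is a uniformly random subset of size $m\ge1$, then
\begin{equation}\label{eq:srs}
\EE\,u(I)=\bar u,\qquad \var u(I)\le \overline{u^2}/m .
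\end{equation}
Indeed, each draw has variance $s^2\le\overline{u^2}$. Two distinct draws have covariance $-s^2/(M-1)\le0$, because the sum of all $M$ draws is constant.

\subsection{An Illustrative Example}
\label{sec:example}

Take a fixed list of $M$ zeros and ones in which the fraction of ones is $q_M\to q$. Split it at random into two parts of comparable size, and consider $\sqrt M$ times the difference of their means.

Now toss $M$ independent Bernoulli$(q)$ coins, obtaining a fraction $q'_M$ of ones. Once sorted, the two lists differ in exactly $M|q_M-q'_M|$ places. Split both lists in the same way. By \eqref{eq:srs}, applied to the difference of the lists, the two statistics have mean squared difference $O(|q_M-q'_M|)$, which tends to zero. But the second statistic compares two independent binomial proportions, so it is asymptotically normal. Hence so is the first. For the AUC we will do the same with a matrix in place of a list.

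\section{Permutation Tests for Fairness}
\label{sec:main}

\subsection{Comparing AUC}

A fixed model assigns a real score to each observation, and ties are allowed. Put $h(x,z)=\mathbf 1\{x>z\}$. If group $g$ has $m_g$ positive examples with scores $x_i$ and $l_g$ negative examples with scores $z_j$, its empirical AUC and the Mann--Whitney statistic of \cite{source} are
\[
U_g=\frac1{m_gl_g}\sum_{i,j}h(x_i,z_j),\qquad T=\sqrt n\,(U_A-U_B).
\]
We call $m_A,l_A,m_B,l_B$ the \emph{counts}.

For a law $P$ with $r=P(y=+1)\in(0,1)$, let $F$ and $G$ be the distribution functions of the score given $y=+1$ and given $y=-1$. With $X\sim F$ and $Z\sim G$ independent, define
\[
\theta=\EE\,h(X,Z),\qquad a(x)=\EE\,h(x,Z),\qquad b(z)=\EE\,h(X,z),
\]
\begin{equation}\label{eq:V}
\VV(P)=\frac{\var a(X)}{r}+\frac{\var b(Z)}{1-r}.
\end{equation}
A subscript $g$ refers to $P_g$, and $\bar r,\bar F,\bar G$ refer to $\bar P$. When discussing AUC we assume $0<r_A,r_B<1$, so that the population AUCs $\theta_A,\theta_B$ are defined. The two limiting variances are
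\[
v=\frac{\VV(P_A)}{p_A}+\frac{\VV(P_B)}{p_B},\qquad
w=\frac{\VV(\bar P)}{p_A}+\frac{\VV(\bar P)}{p_B}.
\]

\begin{theorem}\label{thm:main}
\emph{(a)} If $\theta_A=\theta_B$ and $v>0$, then
\[
\sup_{t\in\mathbb R}\big|R_n^T(t)-\Phi(t/\sqrt v)\big|\to0 .
\]
\emph{(b)} If $w>0$, then, whether or not $\theta_A=\theta_B$,
\[
\sup_{t\in\mathbb R}\big|\hat R_n^T(t)-\Phi(t/\sqrt w)\big|\to0\quad\text{almost surely}.
\]
\end{theorem}

Theorem 1 of \cite{source} asserts (b) in probability and leaves the positivity of the variances implicit.

One misprint in its variance formula needs correcting. With independent copies $X_1,X_2$ and $Z_1,Z_2$,
\[
\var a(X)=\Pr(X_1>Z_1,\,X_1>Z_2)-\theta^2,\qquad
\var b(Z)=\Pr(X_1>Z_1,\,X_2>Z_1)-\theta^2 .
\]
The display in \cite[Section 3.2.1]{source} interchanges the weights $1/r$ and $1/(1-r)$ of these terms, while the appendix of that paper weights them as in \eqref{eq:V}. To check the order, give every negative example the score $1/2$ and give the positives Bernoulli$(\theta)$ scores. The AUC is then a proportion among the positives, so $\VV(P)$ must be $\theta(1-\theta)/r$.

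\subsection{Validity of the Studentized Test}

Since $v$ and $w$ can differ, one divides $T$ by the square root of a variance estimator $\hat v$, recomputed for each permutation. Call $\hat v$ \emph{consistent} if
\begin{equation}\label{eq:consistent}
\hat v\to v\quad\text{and}\quad\hat v^\pi\to w\qquad\text{in probability},
\end{equation}
where the probability is over both the data and $\pi$.

\begin{theorem}\label{thm:stud}
Suppose that $\theta_A=\theta_B$, that $v>0$, and that $\hat v$ is consistent. For $W=T/\sqrt{\hat v}$,
\[
\sup_{t\in\mathbb R}\big|\hat R_n^W(t)-R_n^W(t)\big|\to0\quad\text{in probability}.
\]
\end{theorem}

Condition \eqref{eq:consistent} is what the appeal to Slutsky's theorem in \cite{source} requires. So that no work is hidden in it, we also verify it for the usual estimators. DeLong's estimator \cite{delong} is
\[
\hat v=n\sum_{g}\Big(\frac{s_{g,+}^2}{m_g}+\frac{s_{g,-}^2}{l_g}\Big),
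\]
where $s_{g,+}^2$ and $s_{g,-}^2$ are the empirical variances of the row means and the column means of group $g$'s matrix $(h(x_i,z_j))$. We take these variances with divisors $m_g$ and $l_g$; subtracting one from the divisors changes no limit.

\begin{proposition}\label{prop:est}
Condition \eqref{eq:consistent} holds in each of the following cases.
\begin{itemize}
\item[(i)] $\hat v$ is DeLong's estimator. In this case the convergence in Theorem~\ref{thm:stud} is almost sure.
\item[(ii)] $n_A/n=p_A$, as in \cite{source}, and $\hat v=\hat V_A/p_A+\hat V_B/p_B$. Here $\hat V_g$ is any statistic of group $g$ alone that tends to $\VV(P)$ in probability under i.i.d.\ sampling from $P$, for $P=P_g$ and for $P=\bar P$.
\end{itemize}
\end{proposition}

\subsection{Proportion Statistics}

Let $\hat q_g$ be the fraction of the $m_g$ positive examples in group $g$ that a fixed classifier labels negative. The Studentized difference of false negative rates is
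\[
S=\frac{\sqrt n\,(\hat q_A-\hat q_B)}{\sqrt{\sum_g (n/m_g)\,\hat q_g(1-\hat q_g)}} .
\]

\begin{theorem}\label{thm:fnr}
Suppose that $r_A,r_B\in(0,1]$ and that both groups have the same false negative rate $q\in(0,1)$. Then
\[
\sup_{t\in\mathbb R}\big|\hat R_n^S(t)-R_n^S(t)\big|\to0\quad\text{almost surely}.
\]
\end{theorem}

The proof is the example of Section~\ref{sec:example}, applied to the positive examples.

\section{Related Work}
\label{sec:related}

The proof of Theorem~\ref{thm:main} in \cite{source} writes each AUC as a ratio and applies the multivariate limit theorem for $U$-statistics and the delta method. It then repeats the calculation under permutation, using a multivariate extension of \cite{chung2016}. Theorem~\ref{thm:fnr} is obtained there separately, from a multivariate form of Hoeffding's combinatorial central limit theorem \cite{hoeffding1951}.

We know of three other routes to the permutation limit. Chung and Romano \cite{chung2013} treat all differences of asymptotically linear estimators and obtain convergence in probability when $n_A/n-p_A=O(n^{-1/2})$. They use a joint limit for two independent permutations, a coupling with a sample from $\bar P$, and a contiguity argument. A second route combines the limit theorem for permutation empirical processes with the functional delta method \cite[Sections 3.7 and 3.9]{vdvw}; see \cite{dobler} for such methods applied to Mann--Whitney effects. The most elementary route projects the permuted statistic onto a linear one and bounds the remainder under sampling without replacement. It then applies the finite population central limit theorem \cite{hajek1960,liding} and shows that the finite population variance tends to $w$.

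Each of these routes proves or imports a central limit theorem for permuted data. Our proof needs none. It also never linearizes the permuted statistic or computes its variance: $w$ appears because it is the value of $v$ when both groups have law $\bar P$. The general theories do cover many statistics that we do not treat, since our sorting step uses the monotonicity of $h$.

Several ingredients are borrowed. The closest earlier idea is due to H\'ajek \cite{hajek1961}, who coupled \emph{linear} permutation statistics to sums of independent variables through ranks and compared them in mean square. Bickel and Freedman \cite{bickel} justified the bootstrap in a similar spirit, by showing that a sampling law depends continuously on the population. Lemma~\ref{lem:iid} is the classical projection argument \cite{hoeffding1948,lehmann}. The proof of Proposition~\ref{prop:est}(ii), which none of the three theorems uses, is a direct form of the contiguity argument of \cite{chung2013}. Our contribution is to apply a coupling through ranks to the nonlinear AUC statistic itself, by means of Lemmas~\ref{lem:sort} and~\ref{lem:block}. We are not aware of an earlier proof along these lines.

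\section{Conclusion}
\label{sec:conclusion}

The usual explanation of Theorem~\ref{thm:main} is that permuted groups resemble independent samples from the mixture. Sorting turns this explanation into a proof. For almost every data sequence, it places the permuted statistic and the mixture statistic on one probability space, where a second moment bound shows that their difference vanishes. The same construction handles DeLong's variance estimator and false negative rates.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

By P\'olya's theorem it suffices to prove weak convergence. We begin with independent scores.

\begin{lemma}\label{lem:iid}
Suppose that $m_g/n\to p_gr_g$ and $l_g/n\to p_g(1-r_g)$ in probability. Given the counts, let all scores be independent, with distribution $F_g$ for the positives and $G_g$ for the negatives of group $g$. If $\theta_A=\theta_B$, then $T\Rightarrow N(0,v)$.
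\end{lemma}

\begin{proof}
First let the counts be nonrandom. Fix a group, drop its subscript, and put $\rho(x,z)=h(x,z)-a(x)-b(z)+\theta$. Then
\[
U-\theta=\frac1m\sum_i\big(a(x_i)-\theta\big)+\frac1l\sum_j\big(b(z_j)-\theta\big)+\frac1{ml}\sum_{i,j}\rho(x_i,z_j).
\]
We have $|\rho|\le2$, and $\rho$ has mean zero in either argument when the other is fixed. So the $\rho(x_i,z_j)$ are orthogonal, and the last term has mean square at most $4/(ml)=O(n^{-2})$. The central limit theorem for the first two terms, which are independent, gives $\sqrt n(U-\theta)\Rightarrow N(0,\VV(P)/p)$. Subtracting the two independent groups proves the claim.

This holds for every nonrandom sequence of counts with the stated limits. For random counts it follows that $\EE[e^{itT}\mid\text{counts}]\to e^{-vt^2/2}$ in probability, and we take expectations.
\end{proof}

The observed data satisfy these hypotheses by the law of large numbers, which proves (a). For (b) we use two finite sample bounds.

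\begin{lemma}\label{lem:sort}
Let $x,x'\in\mathbb R^M$ and $z,z'\in\mathbb R^L$ be nondecreasing lists with empirical distribution functions $F,F'$ and $G,G'$. Then the matrix $K_{ij}=h(x_i,z_j)-h(x'_i,z'_j)$ satisfies
\[
\overline{K^2}\le\|F-F'\|+\|G-G'\| .
\]
\end{lemma}

\begin{proof}
For each $t$, the sets $\{i:x_i>t\}$ and $\{i:x'_i>t\}$ are final segments of $\{1,\dots,M\}$, so they differ in exactly $M|F(t)-F'(t)|$ indices. Replacing $x$ by $x'$ therefore changes at most a fraction $\|F-F'\|$ of each column of $(h(x_i,z_j))$. Likewise $\{j:z_j<t\}$ and $\{j:z'_j<t\}$ are initial segments, so next replacing $z$ by $z'$ changes at most a fraction $\|G-G'\|$ of each row. Finally, $\overline{K^2}$ is the fraction of entries that differ after both replacements.
\end{proof}

\begin{lemma}\label{lem:block}
Let $K$ be a real matrix. Let $I$ and $J$ be independent, uniformly random sets of $m\ge1$ rows and $l\ge1$ columns. The average $K(I,J)$ of $K$ over $I\times J$ has mean $\bar K$ and variance at most $(1/m+1/l)\,\overline{K^2}$.
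\end{lemma}

\begin{proof}
Given $J$, apply \eqref{eq:srs} to $u_i=K(\{i\},J)$. By Jensen's inequality $\EE\,\overline{u^2}\le\overline{K^2}$, so the expected conditional variance is at most $\overline{K^2}/m$. The conditional mean is the average over $J$ of the column means of $K$. By \eqref{eq:srs} and Jensen's inequality again, it has mean $\bar K$ and variance at most $\overline{K^2}/l$. Add the two variance bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $x_1\le\dots\le x_M$ and $z_1\le\dots\le z_L$ be the pooled scores of the positive and the negative examples, with empirical distribution functions $F_n$ and $G_n$. By the strong law and the Glivenko--Cantelli theorem in each group, almost surely
\[
M/n\to\bar r,\qquad\|F_n-\bar F\|\to0,\qquad\|G_n-\bar G\|\to0 .
\]
Fix a data sequence with these properties.

\emph{The split.} The permutation gives group $g$ a set $I_g\subset\{1,\dots,M\}$ of positives and a set $J_g\subset\{1,\dots,L\}$ of negatives. Write $m_g=|I_g|$ and $l_g=|J_g|$. Given these counts, $I_g$ and $J_g$ are independent and uniform. By \eqref{eq:srs}, $m_g/n_g$ has mean $M/n$ and variance at most $1/n_g$. Hence $m_g/n\to p_g\bar r$ and $l_g/n\to p_g(1-\bar r)$ in probability.

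\emph{The fresh sample.} Independently of $\pi$, draw $M$ scores from $\bar F$ and $L$ scores from $\bar G$, all independent, and sort them into lists $x'$ and $z'$. Let $T'$ be the statistic computed from $x',z'$ with the same sets $I_g,J_g$. The law of a uniformly random split of a list does not depend on the order of the list. Given the counts, $T'$ is therefore distributed as the statistic of four independent i.i.d.\ samples, two from $\bar F$ and two from $\bar G$. Lemma~\ref{lem:iid}, with both laws equal to $\bar P$, gives
\[
T'\Rightarrow N(0,w).
\]

\emph{The comparison.} With $K$ as in Lemma~\ref{lem:sort},
\[
T^\pi-T'=\sqrt n\,\big(K(I_A,J_A)-K(I_B,J_B)\big).
\]
Condition on the counts and on $x',z'$. Both averages then have the same mean $\bar K$, so Lemmas~\ref{lem:sort} and~\ref{lem:block} give
\begin{equation}\label{eq:key}
\EE\big[(T^\pi-T')^2\mid\text{counts},x',z'\big]\le2\delta_n\sum_g\Big(\frac n{m_g}+\frac n{l_g}\Big).
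\end{equation}
Here $\delta_n=\|F_n-F'_n\|+\|G_n-G'_n\|$, and $F'_n,G'_n$ are the empirical distribution functions of $x',z'$. The Glivenko--Cantelli theorem for the fresh sample shows that $\delta_n\to0$ in probability, and the sum in \eqref{eq:key} has a finite limit in probability. By the conditional Chebyshev inequality, $T^\pi-T'\to0$ in probability. Thus $T^\pi\Rightarrow N(0,w)$ for our fixed data sequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stud}}

We first check that $v>0$ forces $w>0$. Suppose that $w=0$, so that under $\bar P$ both $a(X)$ and $b(Z)$ equal $\theta$ almost surely. Since $h$ is monotone in $x$,
\[
\EE|h(X_1,Z)-h(X_2,Z)|=\EE|a(X_1)-a(X_2)|=0 .
\]
Hence $\theta=\EE[h(X_1,Z)h(X_2,Z)]=\EE\,b(Z)^2=\theta^2$. So $h$ is almost surely constant under $\bar F\times\bar G$, and therefore under each $F_g\times G_g$. This gives $v=0$, a contradiction.

Theorem~\ref{thm:main}(a) and Slutsky's theorem give $\|R_n^W-\Phi\|\to0$. By \eqref{eq:consistent}, $\EE[\min(1,|\hat v^\pi-w|)\mid\text{data}]\to0$ in probability. Every subsequence thus has a further subsequence along which this convergence is almost sure. Along it, Theorem~\ref{thm:main}(b) and Slutsky's theorem, applied with the data fixed, give $\|\hat R_n^W-\Phi\|\to0$ almost surely. Hence $\|\hat R_n^W-\Phi\|\to0$ in probability. \qed

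\subsection{Proof of Proposition \ref{prop:est}}

(i) For two lists $u,u'$ in $[0,1]$ of the same length, the empirical variances differ by at most $4\,\overline{|u-u'|}$. For independent scores as in Lemma~\ref{lem:iid}, given the counts, the $i$th row mean of group $g$ differs from $a_g(x_i)$ by at most $l_g^{-1/2}$ in $L^2$. The law of large numbers then gives $s_{g,+}^2\to\var a_g(X)$ in probability, where $X\sim F_g$. The same argument applies to the columns. So $\hat v\to v$ in probability. Likewise $\hat v'\to w$, where $\hat v'$ is computed from the fresh sample of Section~\ref{app:main}.

Now fix the data as in that section. The row means of the permuted and fresh matrices of group $g$ differ on average by at most
\[
\frac1{m_gl_g}\sum_{i\in I_g,\,j\in J_g}|K_{ij}|\le\frac{ML}{m_gl_g}\,\delta_n ,
\]
and so do the column means. This bound tends to zero in probability, so $\hat v^\pi-\hat v'\to0$ in probability. Thus $\hat v^\pi\to w$ in probability for almost every fixed data sequence. This gives \eqref{eq:consistent}, and the proof of Theorem~\ref{thm:stud} applies without passing to subsequences.

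(ii) Draw i.i.d.\ marks $\xi_1,\dots,\xi_n\in\{A,B\}$ with probabilities $p_A,p_B$, and then draw $O_i\sim P_{\xi_i}$ independently. The $O_i$ are i.i.d.\ with law $\bar P$. Given the event $C$ that exactly $n_A$ marks equal $A$, they have the law of the randomly permuted data.

Since $n_A=np_A$, Stirling's formula gives $\Pr(C)\ge cn^{-1/2}$ for some $c>0$. Given the first $n_A$ marks and observations, the probability of $C$ is a point probability of the Binomial$(n_B,p_A)$ law, so it is at most $c'n^{-1/2}$. Hence
\[
\Pr(E\mid C)\le(c'/c)\Pr(E)
\]
for every event $E$ determined by $O_1,\dots,O_{n_A}$. Take $E=\{|\hat V_A-\VV(\bar P)|>\varepsilon\}$ and argue in the same way for group $B$. This shows that $\hat v^\pi\to w$ in probability. The convergence $\hat v\to v$ holds by assumption. \qed

\subsection{Proof of Theorem \ref{thm:fnr}}

Suppose that each $m_g/n$ has a positive constant limit in probability and that, given the counts, the error indicators of the positive examples are i.i.d.\ Bernoulli$(q)$. Then the denominator of $S$ tends to a positive constant and $S\Rightarrow N(0,1)$. This follows from the law of large numbers and the central limit theorem, conditioning on the counts as in Lemma~\ref{lem:iid}. In particular, $\|R_n^S-\Phi\|\to0$.

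Let $q_n$ be the error rate among the $M$ pooled positives. Almost surely $M/n\to\bar r>0$ and $q_n\to q$; fix such a data sequence. As before, the permuted counts satisfy $m_g/n\to p_g\bar r$ in probability, and $I_g$ is uniform given the counts. Draw $M$ fresh Bernoulli$(q)$ variables, with average $q'_n$. Sort both lists of indicators and split them by the same sets $I_g$. By the first paragraph, the fresh statistic satisfies $S'\Rightarrow N(0,1)$.

The difference $u$ of the sorted lists has $\bar u=q_n-q'_n$ and $\overline{u^2}=|q_n-q'_n|$, and both tend to zero in probability. Given the counts and the fresh list, \eqref{eq:srs} shows that $\hat q_g^\pi-\hat q'_g=u(I_g)$ has mean $\bar u$ for both groups and variance at most $|q_n-q'_n|/m_g$. So the numerators of $S^\pi$ and $S'$ differ by a quantity tending to zero in probability, and so do the denominators. Hence $S^\pi\Rightarrow N(0,1)$ for the fixed data sequence, and $\|\hat R_n^S-\Phi\|\to0$ almost surely. \qed

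\end{document}
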